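# EXPLICIT REGIONS OF IDENTIFICATION FOR THE ZERO VARIABLES OF COLUMN SUFFICIENT LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Facchinei, Fischer and Kanzow identify the zero variables of a solvable column sufficient linear complementarity problem from a bounded, nearly feasible point that keeps the positive variables above a margin $\delta$ and lies within an unspecified distance of the solution set. We give a parameter-free technique for which, under the same margin, every distance below $\delta$ suffices, with no boundedness or feasibility condition. It takes $O((k+1)n^3)$ exact arithmetic operations, where $k$ is the number of degenerate indices. The technique also succeeds far from the solution set. If a strictly complementary solution exists, it is enough that the relative errors in the positive variables add up to less than $3-2\sqrt2$, or that each is less than $1/(n+1)$. The entries at the zero variables may be arbitrary. The same holds for degenerate problems if the degenerate pairs are the smallest ones. Finally, close enough to the solution set, the margin can be dropped at the price of $1+(n+1)^k$ linear programs, provided $k$ is known.

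**Key Words:** Linear complementarity problem, column sufficient matrix, optimal partition, Tapia indicator, sign-real spectral radius, interior-point method.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a point $z=(x,y)$ with

$$y=Mx+q,\qquad x\ge0,\qquad y\ge0,\qquad x^Ty=0 .$$

Unless stated otherwise, its solution set $\mathcal S$ is nonempty and $M$ is column sufficient (CS):

$$u_i(Mu)_i\le0\ \ \forall i\qquad\Longrightarrow\qquad u_i(Mu)_i=0\ \ \forall i .$$

Let $\mathcal B$ be the set of indices $i$ such that $x_i$ is positive at some solution, and let $\mathcal N$ be the corresponding set for $y_i$. The remaining, *degenerate*, indices form the set $\mathcal J$. The problem is *nondegenerate* if $\mathcal J=\emptyset$. We write $m:=|\mathcal B\cup\mathcal N|$ and use the following fact from [4, Proposition 1.1].

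**Proposition 1.1** *The sets $\mathcal B$ and $\mathcal N$ are disjoint. A solution $z^*$ lies in the relative interior $\mathrm{ri}\,\mathcal S$ exactly when $x^*_{\mathcal B}>0$ and $y^*_{\mathcal N}>0$.*

We call $x_{\mathcal B},y_{\mathcal N}$ the *positive variables*. All the others vanish on $\mathcal S$ and are the *zero variables*. The task is to recover $\mathcal B,\mathcal N,\mathcal J$ from an approximate solution $z$. With $X:=\mathrm{diag}(x)$, Facchinei, Fischer and Kanzow [4] impose

- (C1) $x_{\mathcal B}\ge\delta$ and $y_{\mathcal N}\ge\delta$, where $\delta>0$,
- (C2) $\|z\|\le C$,
- (C3) $\|y-Mx-q\|\le\eta\|Xy\|$.

Their main result [4, Theorem 2.5] gives an $\varepsilon>0$ such that an indicator built from a growth function is correct at all such points with $\mathrm{dist}(z|\mathcal S)\le\varepsilon$. They single out the size of the region of correct identification as the main measure of quality, and they leave its analysis open [4, Section 4].

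The other guarantees known to us are also local. The Tapia indicator is correct in the limit along suitable interior-point sequences [3, 8, 11]. Comparing $x_i$ with $y_i$ and then projecting [10, 18] requires each positive variable to exceed its partner. For $P_*(\kappa)$-matrices and nearly central points, Illés, Peng, Roos and Terlaky [7] give an explicit threshold on the complementarity gap, which depends on $\kappa$ and on two condition numbers. The support estimate of Ma, Végh and Vladu [9, Section 8] also depends on $\kappa$. For convex programs, Díaz, Izquierdo Lehmann, Lu and Yang [2] bound the identification time of first-order methods in terms of a stability radius and an error bound modulus.

We improve Theorem 2.5 of [4] in three ways, for the same class of matrices.

1. Under (C1), every $\varepsilon<\delta$ is admissible for our technique, and (C2) and (C3) are not needed. The technique is not told $\delta$.
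2. The point need not be close to $\mathcal S$. For nondegenerate problems, a total relative error of $1/6$ in the positive variables suffices, whatever the dimension, the conditioning and the values of the zero variables. For degenerate problems we also require that the degenerate pairs be the smallest ones.
3. Sufficiently near $\mathcal S$, Condition (C1) can be dropped as well if we solve $1+(n+1)^k$ linear programs, where $k\ge|\mathcal J|$ is given.

The second statement is the main contribution, and we know of no earlier result of this kind. The price of the first two is $O((|\mathcal J|+1)n^3)$ operations, against $O(n)$ for the indicator in [4].

The technique trusts the Tapia indicator at one well-chosen index, eliminates that index, and repeats. Several ingredients are due to others. The final projection comes from the finite termination procedures of [10, 18]. The elimination step is that of Radons' signed Gaussian elimination [12], which was analyzed under norm restrictions and with a different pivot rule. The link between Cayley transforms and $P$-matrices is Rump's [16]. Our pivot bounds rest on a theorem of Rump [14, 15], applied to interior-point Newton matrices in [9], and on Ball's plank theorem [1], used in the manner of Zhang [19].

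Section 2 describes the technique and proves the main theorem, using two matrix lemmas established in Section 3. Section 4 compares the resulting region with those of other indicators and shows limits to its enlargement. Section 5 deals with Condition (C1), and Section 6 concludes.

We write $\|\cdot\|_p$ for the $\ell_p$-norm, $\|\cdot\|$ and $\mathrm{dist}$ for the Euclidean norm and distance, and $e$ for a vector of ones. Absolute values and inequalities are componentwise. If $x_{\mathcal B}>0$, $y_{\mathcal N}>0$ and $z^*\in\mathcal S$, the *relative error* $\xi=\xi(z,z^*)\in\mathbb R^m$ is

$$\xi_i:=\frac{x_i^*}{x_i}-1\quad(i\in\mathcal B),\qquad \xi_i:=\frac{y_i^*}{y_i}-1\quad(i\in\mathcal N),$$

and we set

$$\omega_p(z):=\inf_{z^*\in\mathcal S}\|\xi(z,z^*)\|_p .$$

For all other $z$ we set $\omega_p(z):=\infty$. If $m=0$, then $\omega_p(z)=0$. In place of (C1)–(C3) we shall use

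- (R0) $\max\{x_j,y_j\}<\max\{x_i,y_i\}$ for all $j\in\mathcal J$ and $i\in\mathcal B\cup\mathcal N$,

together with any one of

- (R1) $\omega_1(z)<3-2\sqrt2$,
- (R2) $\omega_\infty(z)<1/(m+1)$,
- (R3) $\omega_2(z)<1$, $\ x_{\mathcal B}>y_{\mathcal B}$ and $y_{\mathcal N}>x_{\mathcal N}$.

Condition (R0) is void for nondegenerate problems. Conditions (R1) and (R2) do not involve the zero variables.

## 2 Identification Results

The technique has two parts: a procedure that proposes a partition, and a test that checks the proposal. We begin with the test. Fix $z\in\mathbb R^{n+n}$, and let $\bar z=(\bar x,\bar y)$ be obtained from $z$ by replacing each nonpositive entry by 1. If $\omega_p(z)<\infty$, this leaves $x_{\mathcal B}$ and $y_{\mathcal N}$ unchanged.

**Definition 2.1** *A pair $(\mathcal B',\mathcal N')$ of disjoint index sets is* accepted *if the problem*

$$\begin{aligned}\min\ \ &\sum_{i\in\mathcal B'}\Big(\frac{x_i'}{\bar x_i}-1\Big)^2+\sum_{i\in\mathcal N'}\Big(\frac{y_i'}{\bar y_i}-1\Big)^2\\ \text{s.t.}\ \ &y'=Mx'+q,\qquad x'_i=0\ \ (i\notin\mathcal B'),\qquad y'_i=0\ \ (i\notin\mathcal N')\end{aligned}\tag{1}$$

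*is feasible and its unique minimizer satisfies $x'_{\mathcal B'}>0$ and $y'_{\mathcal N'}>0$.*

Problem (1) has only equality constraints, so Gaussian elimination decides acceptance in $O(n^3)$ operations.

**Proposition 2.2** *(i) If $(\mathcal B',\mathcal N')$ is accepted, then the minimizer of (1) lies in $\mathcal S$, and $\mathcal B'\subseteq\mathcal B$, $\mathcal N'\subseteq\mathcal N$.*

*(ii) If $\omega_2(z)<1$, then $(\mathcal B,\mathcal N)$ is accepted and the minimizer lies in $\mathrm{ri}\,\mathcal S$.*

**Proof.** (i) The minimizer is nonnegative, and it is complementary because the two sets are disjoint. The inclusions follow from the definition of $\mathcal B$ and $\mathcal N$.

(ii) Take $z^*\in\mathcal S$ with $\|\xi(z,z^*)\|<1$. It is feasible for (1) and has objective value less than 1. At the minimizer, every term of the objective is therefore less than 1. This forces $x'_{\mathcal B}>0$ and $y'_{\mathcal N}>0$, and Proposition 1.1 applies. $\square$

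The proposals are computed from matrices of the following kind.

**Definition 2.3** *A square matrix $H$ is* admissible *if, for every vector $d$,*

$$|Hd|\ge|d|\qquad\Longrightarrow\qquad|Hd|=|d| .$$

For a nonempty index set $\mathcal L$, put $\bar X:=\mathrm{diag}(\bar x_{\mathcal L})$, $\bar Y:=\mathrm{diag}(\bar y_{\mathcal L})$ and

$$A:=\bar Y^{-1}M_{\mathcal L\mathcal L}\bar X,\qquad H:=2(I+A)^{-1}-I,\qquad b:=-2(I+A)^{-1}\bar Y^{-1}q_{\mathcal L}.\tag{2}$$

**Proposition 2.4** *(i) The matrix $I+A$ is nonsingular and $H$ is admissible.*

*(ii) Let $y'=Mx'+q$ with $x'_i=0$ for $i\notin\mathcal L$. Then $u:=\bar X^{-1}x'_{\mathcal L}$ and $v:=\bar Y^{-1}y'_{\mathcal L}$ satisfy*

$$u-v=H(u+v)+b .$$

**Proof.** (i) Given $u$, extend $\bar Xu$ by zeros to a vector $w\in\mathbb R^n$. Then $w_i(Mw)_i$ equals $\bar x_i\bar y_i\,u_i(Au)_i$ for $i\in\mathcal L$ and is zero otherwise. Hence $A$ is CS. If $Au=-u$, then $u_i(Au)_i=-u_i^2$ for all $i$, so $u=0$. Thus $I+A$ is nonsingular.

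Now let $d$ be given and put $u:=(I+A)^{-1}d$. Then $d=u+Au$ and $Hd=u-Au$, so that

$$d_i^2-(Hd)_i^2=4u_i(Au)_i\qquad\forall i\in\mathcal L .$$

If $|Hd|\ge|d|$, all right-hand sides are nonpositive. Since $A$ is CS, they all vanish.

(ii) We have $u+v=(I+A)u+\bar Y^{-1}q_{\mathcal L}$. Therefore $H(u+v)+b=2u-(u+v)$. $\square$

To interpret (2), let $z>0$ and $\mathcal L=\{1,\dots,n\}$. A full Newton step for the equations $y=Mx+q$, $Xy=0$ leads to the point $z^+$ with $y^+=Mx^++q$ and $x_i^+/x_i+y_i^+/y_i=1$ for all $i$. By Proposition 2.4,

$$(He+b)_i=\frac{x_i^+}{x_i}-\frac{y_i^+}{y_i},$$

which is the difference of the two Tapia indicators. We use its sign only at an index whose row of $H$ is shortest.

**Procedure 2.5** The input is an index set $\mathcal L$ and $p\in\{1,\infty\}$. If $\mathcal L\ne\emptyset$, form $H$ and $b$ by (2). Repeat the following steps until no index remains.

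(S1) Choose a remaining index $j$ that minimizes the row norm $\|H_{j\cdot}\|_p$.

(S2) Set $\sigma_j:=1$ if $(He+b)_j\ge0$, and $\sigma_j:=-1$ otherwise.

(S3) Remove $j$, and let $\mathcal R$ be the set of indices that are left. If $H_{jj}\ne\sigma_j$, replace $H$ and $b$ by

$$H':=H_{\mathcal R\mathcal R}+\frac{H_{\mathcal Rj}H_{j\mathcal R}}{\sigma_j-H_{jj}},\qquad b':=b_{\mathcal R}+\frac{H_{\mathcal Rj}\,b_j}{\sigma_j-H_{jj}} .$$

If $H_{jj}=\sigma_j$, replace them by $H':=H_{\mathcal R\mathcal R}$ and $b':=b_{\mathcal R}$.

The output is the pair $\mathcal B':=\{j\in\mathcal L\,|\,\sigma_j=1\}$, $\mathcal N':=\mathcal L\setminus\mathcal B'$.

Each round costs $O(n^2)$ operations, so the procedure costs $O(n^3)$.

**Proposition 2.6** *Let $\mathcal L=\mathcal B\cup\mathcal N$. Procedure 2.5 returns $(\mathcal B,\mathcal N)$ if (R1) holds and $p=\infty$, and also if (R2) holds and $p=1$.*

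**Proof.** We may assume $m\ge1$. Choose $z^*\in\mathcal S$ whose relative error $\xi$ satisfies the strict inequality in (R1) or (R2), respectively. Put $\sigma^*_i:=1$ on $\mathcal B$ and $\sigma_i^*:=-1$ on $\mathcal N$.

Since $x^*_{\mathcal J}=0$, Proposition 2.4 (ii) applies to $z^*$. The vectors $t:=u+v$ and $s:=u-v$ satisfy

$$t_i=1+\xi_i,\qquad s_i=\sigma_i^*t_i\qquad\forall i\in\mathcal L .$$

We show by induction that, at the start of each round,

$$H\text{ is admissible}\qquad\text{and}\qquad s=Ht+b,\tag{3}$$

where all vectors are restricted to the remaining indices. For the first round this is Proposition 2.4.

Assume (3), and let $j$ be chosen by (S1). From $He+b=s-H\xi$ we obtain

$$\sigma_j^*(He+b)_j\ \ge\ 1-|\xi_j|-\sum_i|H_{ji}|\,|\xi_i| .\tag{4}$$

Suppose that $p=\infty$ and (R1) holds. By Lemma 3.2, $|H_{ji}|\le3+2\sqrt2$ for all $i$. By Lemma 3.1 (i), $1+|H_{jj}|\le2$. Hence the right-hand side of (4) is at least $1-(3+2\sqrt2)\|\xi\|_1$. This is positive because $(3+2\sqrt2)(3-2\sqrt2)=1$.

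Suppose instead that $p=1$ and (R2) holds. By Lemma 3.2, $\|H_{j\cdot}\|_1\le m$. Hence the right-hand side of (4) is at least $1-(m+1)\|\xi\|_\infty>0$.

In both cases (S2) gives $\sigma_j=\sigma_j^*$. Row $j$ of (3) now reads

$$(\sigma_j-H_{jj})\,t_j=H_{j\mathcal R}t_{\mathcal R}+b_j .$$

If $H_{jj}\neq\sigma_j$, we solve for $t_j$ and substitute into the other rows, which gives $s_{\mathcal R}=H't_{\mathcal R}+b'$. If $H_{jj}=\sigma_j$, then $H_{\mathcal Rj}=0$ by Lemma 3.1 (i), and the same identity holds. Finally, $H'$ is admissible by Lemma 3.1 (ii). So (3) carries over to the next round, and every sign is chosen correctly. $\square$

It remains to find the set $\mathcal B\cup\mathcal N$. This is done by sorting.

**Algorithm 2.7** Order the indices so that $\max\{x_i,y_i\}$ is nonincreasing, and let $\mathcal L_l$ consist of the first $l$ of them. For $l=n,n-1,\dots,0$, test the following pairs by Definition 2.1:

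(a) the output of Procedure 2.5 for $\mathcal L_l$ and $p=\infty$;

(b) the output of Procedure 2.5 for $\mathcal L_l$ and $p=1$;

(c) $\mathcal B':=\{i\in\mathcal L_l\,|\,x_i\ge y_i\}$, $\mathcal N':=\mathcal L_l\setminus\mathcal B'$.

At the first accepted pair, stop and return $\mathcal B'$, $\mathcal N'$, the complement $\mathcal J'$ of $\mathcal L_l$, and the minimizer $z'$ of (1). If no pair is accepted, report failure.

We can now state the main result.

**Theorem 2.8** *Let $M$ be CS and $\mathcal S\neq\emptyset$. Suppose that $z\in\mathbb R^{n+n}$ satisfies (R0) and at least one of (R1), (R2), (R3). Then Algorithm 2.7 returns*

$$\mathcal B'=\mathcal B,\qquad\mathcal N'=\mathcal N,\qquad\mathcal J'=\mathcal J,\qquad z'\in\mathrm{ri}\,\mathcal S$$

*after $O((|\mathcal J|+1)n^3)$ arithmetic operations and comparisons.*

**Proof.** A pair tested at stage $l$ has $|\mathcal B'|+|\mathcal N'|=l$. By Proposition 2.2 (i), no pair is accepted while $l>m$, and only $(\mathcal B,\mathcal N)$ can be accepted when $l=m$.

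Condition (R0) gives $\mathcal L_m=\mathcal B\cup\mathcal N$. Hence $(\mathcal B,\mathcal N)$ is among the pairs of stage $m$. Under (R1) or (R2) this is Proposition 2.6, and under (R3) it is the pair in (c).

Each of the three conditions implies $\omega_2(z)<1$, because $\omega_2\le\omega_1$ and $\omega_2\le\sqrt m\,\omega_\infty$. By Proposition 2.2 (ii), the pair is accepted and $z'\in\mathrm{ri}\,\mathcal S$. The algorithm runs through $n-m+1=|\mathcal J|+1$ stages, each costing $O(n^3)$. $\square$

In the setting of [4, Theorem 2.5], the theorem gives the following explicit radius.

**Corollary 2.9** *The conclusion of Theorem 2.8 holds for every $z$ that satisfies (C1) and $\mathrm{dist}(z|\mathcal S)<\delta$.*

**Proof.** Take $z^*\in\mathcal S$ with $\|z-z^*\|<\delta$. At $z$, every zero variable is less than $\delta$ in absolute value and every positive variable is at least $\delta$. This gives (R0) and the two comparisons in (R3). Moreover, $\omega_2(z)\le\|z-z^*\|/\delta<1$. $\square$

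**Remark 2.10** Let $D_1,D_2$ be positive diagonal matrices. Replacing $(x,y)$ by $(D_1x,D_2y)$ and $(M,q)$ by $(D_2MD_1^{-1},D_2q)$ does not change $\omega_p$. For a nondegenerate problem, the region described by (R1) or (R2) is therefore independent of the units of all $2n$ variables. Note also that, for arbitrary $z$, any sets returned by the algorithm satisfy $\mathcal B'\subseteq\mathcal B$ and $\mathcal N'\subseteq\mathcal N$.

## 3 Admissible Matrices

The proof of Proposition 2.6 used two properties of admissible matrices: they are preserved by elimination, and they always have a short row. Both follow from Definition 2.3 alone.

**Lemma 3.1** *Let $H$ be admissible and let $j$ be any of its indices.*

*(i) We have $|H_{jj}|\le1$. If $|H_{jj}|=1$, then $H_{ij}=0$ for all $i\ne j$.*

*(ii) For either sign $\sigma_j$, the matrix $H'$ in (S3) is admissible.*

**Proof.** (i) Let $d$ be the $j$th unit vector. If $|H_{jj}|\ge1$, then $|Hd|\ge|d|$ and hence $|Hd|=|d|$. This gives both assertions.

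(ii) Let $|H'd_{\mathcal R}|\ge|d_{\mathcal R}|$. If $H_{jj}\ne\sigma_j$, complete $d_{\mathcal R}$ by

$$d_j:=\frac{H_{j\mathcal R}d_{\mathcal R}}{\sigma_j-H_{jj}},$$

so that $(Hd)_j=\sigma_jd_j$. If $H_{jj}=\sigma_j$, complete it by $d_j:=0$. In both cases $(Hd)_{\mathcal R}=H'd_{\mathcal R}$ and $|(Hd)_j|\ge|d_j|$. Thus $|Hd|\ge|d|$, so equality holds. In particular, $|H'd_{\mathcal R}|=|d_{\mathcal R}|$. $\square$

For the second lemma we quote two results.

*Rump's theorem* ([14, 15]; in this form, see [9, Theorem 2.10]). Let $H$ be a real square matrix, and let $i_1,\dots,i_r$ be distinct indices, $r\ge1$. There is a diagonal matrix $\Sigma$ with diagonal entries $\pm1$ such that $\Sigma H$ has a real eigenvalue $\lambda$ with

$$(3+2\sqrt2)\,|\lambda|\ \ge\ |H_{i_1i_2}H_{i_2i_3}\cdots H_{i_ri_1}|^{1/r}.$$

*Ball's plank theorem* [1]. Let $\varphi_1,\dots,\varphi_l$ be linear functionals of norm one on a finite-dimensional real normed space, and let $w_1,\dots,w_l>0$ have sum one. Then some $d$ in the closed unit ball satisfies $|\varphi_i(d)|\ge w_i$ for all $i$.

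**Lemma 3.2** *An admissible matrix $H$ of order $l\ge1$ satisfies*

$$\min_j\|H_{j\cdot}\|_\infty\le3+2\sqrt2\qquad\text{and}\qquad\min_j\|H_{j\cdot}\|_1\le l .$$

**Proof.** Suppose that each row $i$ has an entry with $|H_{i,\pi(i)}|>3+2\sqrt2$. The map $\pi$ of a finite set into itself has a cycle. Rump's theorem, applied to this cycle, yields $\Sigma Hd=\lambda d$ with a real $d\ne0$ and $|\lambda|>1$. Then $|Hd|=|\lambda||d|$, which contradicts admissibility.

For the second bound we argue as in [19]. Suppose that $\|H_{i\cdot}\|_1>l$ for all $i$. On $\mathbb R^l$ with the maximum norm, the functionals $\varphi_i(d):=(Hd)_i/\|H_{i\cdot}\|_1$ have norm one. Ball's theorem with $w_i=1/l$ yields a $d$ such that

$$|(Hd)_i|\ge\frac{\|H_{i\cdot}\|_1}{l}>1\ge|d_i|\qquad\forall i .$$

This again contradicts admissibility. $\square$

The other rows of $H$ can be arbitrarily long. This is why Procedure 2.5 fixes only one index in each round.

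## 4 Size of the Region of Identification

We first show that the guarantees of Section 2 fail for the usual indicators. With the growth function $\rho(z)=\|\min\{x,y\}\|$ and parameters $\alpha\in(0,1)$, $\theta\in(0,1/2)$, the rule of [4] assigns $i$ to $\mathcal B$ when

$$\frac{x_i}{x_i-\rho(z)^\alpha}\ge1-\theta .\tag{5}$$

**Example 4.1** Let $n=1$, $M=(\vartheta)$ with $0<\vartheta<1/2$, and $q=0$. Then $\mathcal S=\{0\}$ and $\mathcal J=\{1\}$. For $0<t\le1/2$, the point $z=(t,\vartheta t)$ satisfies (C1)–(C3) with $\delta=C=1$ and $\eta=0$. Also $\mathrm{dist}(z|\mathcal S)\le\sqrt2\,t<\delta$, so Corollary 2.9 applies.

However, (5) holds as soon as $t>\vartheta^{\alpha/(1-\alpha)}$, and the index is then misclassified. The radius $\varepsilon$ of [4, Theorem 2.5] thus tends to zero with $\vartheta$, although $\delta,C,\eta,\alpha,\theta$ are fixed.

The same $z$ satisfies the hypotheses of Corollary 2.9, with $\delta=t$, for the problem $M=(1)$, $q=(\vartheta-1)t$. There $\mathcal B=\{1\}$. Hence no rule that sees only $z$ can achieve the conclusion of that corollary.

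**Example 4.2** For $0<\tau<1/4$, put $c:=(1+\tau)(2+\tau)/\tau^2$ and

$$M_0:=\begin{pmatrix}1&0&0\\0&2&0\\c&-2c&1\end{pmatrix},\qquad M:=\frac2\tau M_0,\qquad q:=2e-Me .$$

Then $M$ is a $P$-matrix, and $z=(e,2e)$ lies on the central path. The solution is $x^*=e-(\tau,\tau/2,\tau)^T$, $y^*=0$. So $\mathcal B=\{1,2,3\}$ and $\omega_\infty(z)=\tau$, and Theorem 2.8 applies through (R2).

The comparison of $x_i$ with $y_i$ puts all indices in $\mathcal N$. Since $\rho(z)=\sqrt3$, rule (5) puts none in $\mathcal B$. The Newton direction solves $(\tau I+M_0)\Delta x=-\tau e$, which gives

$$\Delta x_1=-\frac{\tau}{1+\tau},\qquad\Delta x_2=-\frac{\tau}{2+\tau},\qquad c(\Delta x_1-2\Delta x_2)=1,\qquad\Delta x_3=-1 .$$

The Tapia indicators of the third index are therefore $x_3^+/x_3=0$ and $y_3^+/y_3=1$. These are exactly the values that signal $\mathcal N$, however small $\tau$ is.

The next result limits possible improvements of Theorem 2.8. Its first part covers nondegenerate $P$-matrix problems. No polynomial algorithm is known for the $P$-matrix LCP, see [9].

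**Proposition 4.3** *Let the data be rational.*

*(i) Suppose that a polynomial-time algorithm finds $(\mathcal B,\mathcal N)$ for every solvable nondegenerate CS problem, either from each $z$ with $\omega_\infty(z)<1$, or from each $z$ with $\omega_1(z)\le n^\tau$, where $\tau>0$ is fixed. Then all such problems can be solved in polynomial time without any approximate solution.*

*(ii) For arbitrary $M$, finding the zero pattern of a solution of a solvable LCP is NP-hard, even if every solution satisfies $x+y=e$.*

**Proof.** (i) The set $\mathrm{ri}\,\mathcal S$ is described by rational linear equations and strict inequalities. It therefore contains a point $z^*$ of polynomial encoding length [17, Chapter 10]. From the input length alone we can compute a number $\Lambda>0$, of polynomial length, that bounds all entries of $z^*$.

For $z=(\Lambda e,\Lambda e)$, the entries of $\xi(z,z^*)$ lie in $(-1,0]$. Hence $\omega_\infty(z)<1$ and $\omega_1(z)<n$. For the second case, append independent equations $y_i=x_i-1$, with approximate values $x_i=y_i=1$, until the dimension $n'$ satisfies $(n')^\tau\ge n$. This preserves column sufficiency, nondegeneracy and $\omega_1$.

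In either case the algorithm supplies $(\mathcal B,\mathcal N)$. One linear program then yields a solution.

(ii) For integers $a_1,\dots,a_r$ and $a_0$, let $g(x):=\sum_{i=1}^ra_ix_i-a_0$ and consider

$$y_i=1-x_i\ \ (i\le r),\qquad y_{r+1}=1+2g(x),\qquad y_{r+2}=1-2g(x).$$

At a solution, $x_1,\dots,x_r\in\{0,1\}$, so $g(x)$ is an integer with $|g(x)|\le1/2$. Thus $g(x)=0$, $y_{r+1}=y_{r+2}=1$ and $x_{r+1}=x_{r+2}=0$. Conversely, each binary vector with $g(x)=0$ gives a solution. Hence every solution satisfies $x+y=e$, and its zero pattern solves the subset sum problem. $\square$

In (ii), the point $z=(e,e)$ reproduces the positive components of every solution exactly. The results under (R1) and (R2) therefore depend on the matrix class in an essential way, unless P = NP.

## 5 Condition (C1) and the Complementarity Gap

Like (C1), the conditions of Theorem 2.8 can fail near the relative boundary of $\mathcal S$. We now treat such points.

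For $\hat z\in\mathcal S$, let $\hat{\mathcal B}:=\{i\,|\,\hat x_i>0\}$ and $\hat{\mathcal N}:=\{i\,|\,\hat y_i>0\}$. Let $\hat{\mathcal J}\supseteq\mathcal J$ contain the other indices. For $\mathcal E\subseteq\hat{\mathcal J}$, define the polyhedral cone

$$\mathcal K(\mathcal E):=\{(u,v)\,|\,v=Mu,\ \ v_{\hat{\mathcal B}}=0,\ \ u_{\hat{\mathcal N}}=0,\ \ u_{\hat{\mathcal J}}\ge0,\ \ v_{\hat{\mathcal J}}\ge0,\ \ u_{\mathcal E}=v_{\mathcal E}=0\}.$$

**Lemma 5.1** *We have $\mathcal S-\hat z\subseteq\mathcal K(\mathcal J)$, and every $(u,v)\in\mathcal K(\mathcal J)$ satisfies $v_{\mathcal B}=0$ and $u_{\mathcal N}=0$.*

**Proof.** The inclusion holds because solutions are nonnegative and the zero variables vanish on $\mathcal S$. Take $z^*\in\mathrm{ri}\,\mathcal S$ and put $(u^*,v^*):=z^*-\hat z$. Then $v^*_{\mathcal B}=0$ and $u^*_{\mathcal N}=0$. Moreover, $u_i^*>0$ on $\mathcal B\cap\hat{\mathcal J}$ and $v_i^*>0$ on $\mathcal N\cap\hat{\mathcal J}$.

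Given $(u,v)\in\mathcal K(\mathcal J)$, choose $\lambda$ so large that $u_i<\lambda u_i^*$ on the first of these sets and $v_i<\lambda v_i^*$ on the second. For $w:=u-\lambda u^*$ we get

$$w_i(Mw)_i=\begin{cases}(u_i-\lambda u_i^*)\,v_i&\text{if }i\in\mathcal B\cap\hat{\mathcal J},\\ u_i\,(v_i-\lambda v_i^*)&\text{if }i\in\mathcal N\cap\hat{\mathcal J},\\0&\text{if }i\in\hat{\mathcal B}\cup\hat{\mathcal N}\cup\mathcal J.\end{cases}$$

All these products are nonpositive, so they vanish. Thus $v_i=0$ on $\mathcal B\cap\hat{\mathcal J}$ and $u_i=0$ on $\mathcal N\cap\hat{\mathcal J}$. The remaining equations are part of the definition of the cone. $\square$

**Theorem 5.2** *Let $M$ be CS and $\mathcal S\ne\emptyset$. There is an $\varepsilon_0>0$, depending on $M$ and $q$, with the following property. Given any $z$ with $\mathrm{dist}(z|\mathcal S)<\varepsilon_0$ and an integer $k\ge|\mathcal J|$, the sets $\mathcal B,\mathcal N,\mathcal J$ can be found by solving at most $1+(n+1)^k$ linear programs, each with $O(n)$ variables and constraints.*

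**Proof.** For $\mathcal P\subseteq\{1,\dots,n\}$, let

$$\nu(\mathcal P):=\min\Big\{\sum_{i\in\mathcal P}y_i'+\sum_{i\notin\mathcal P}x_i'\ \Big|\ y'=Mx'+q,\ x'\ge0,\ y'\ge0\Big\}.\tag{6}$$

Let $\nu_0$ be the smallest positive number among these values, or 1 if there is none. Put $\varepsilon_0:=\nu_0/(2n)$.

Take $\mathcal P:=\{i\,|\,x_i\ge y_i\}$ and $z^*\in\mathcal S$ with $\|z-z^*\|<\varepsilon_0$. If $i\in\mathcal P$ and $y_i^*>0$, then $x_i^*=0$ and

$$y_i^*\le(y_i^*-y_i)+(x_i-x_i^*)<2\varepsilon_0 .$$

In the same way, $x_i^*<2\varepsilon_0$ for $i\notin\mathcal P$. Hence $\nu(\mathcal P)<\nu_0$, so $\nu(\mathcal P)=0$, and (6) yields a point $\hat z\in\mathcal S$.

There are at most $(n+1)^k$ sets $\mathcal E\subseteq\hat{\mathcal J}$ with $|\mathcal E|\le k$. For each of them, maximize

$$\sum_{i\in\hat{\mathcal J}}\big(\min\{1,u_i\}+\min\{1,v_i\}\big)\qquad\text{over }(u,v)\in\mathcal K(\mathcal E).$$

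This is a linear program of the type used in [5]. Since $\mathcal K(\mathcal E)$ is a convex cone, a component of $(u_{\hat{\mathcal J}},v_{\hat{\mathcal J}})$ that is positive somewhere on the cone is positive at every maximizer.

Retain the maximizer if $u_iv_i=0$ for all $i\in\hat{\mathcal J}$. In that case $\hat z+\tau(u,v)\in\mathcal S$ for any $\tau>0$ small enough to keep $x_{\hat{\mathcal B}}$ and $y_{\hat{\mathcal N}}$ positive.

By Lemma 5.1, the maximizer for $\mathcal E=\mathcal J$ is retained. Since $\mathrm{ri}\,\mathcal S-\hat z\subseteq\mathcal K(\mathcal J)$, the resulting solution has all $m$ positive variables positive. Therefore any retained solution with the most positive components lies in $\mathrm{ri}\,\mathcal S$ and displays the three sets. $\square$

For nondegenerate problems, two linear programs thus suffice. In an interior-point framework even these can be avoided. Let $\mu:=x^Ty/n$. For monotone and $P_*$-matrices, standard interior-point iterates are known to satisfy (C1) eventually [11, 13]. We show that, if $\mathcal J=\emptyset$, centrality implies (C1) for every CS matrix.

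**Theorem 5.3** *Let $M$ be CS, $\mathcal S\neq\emptyset$ and $\mathcal J=\emptyset$. Fix $C$, $\eta$ and $\beta>0$. There are $\delta,\mu_0>0$ such that every $z>0$ with (C2), (C3),*

$$x_iy_i\ge\beta\mu\quad\forall i\qquad\text{and}\qquad\mu\le\mu_0$$

*satisfies (C1) and $\mathrm{dist}(z|\mathcal S)<\delta$. At all these points, Algorithm 2.7 finds $\mathcal B$ and $\mathcal N$ in $O(n^3)$ operations.*

**Proof.** Let $z^k>0$ satisfy (C2), (C3) and the centrality condition, with $\mu_k\to0$. By (C2) the sequence has accumulation points. Pass to a subsequence with limit $\hat z$. Since $\|X^ky^k\|\le n\mu_k$, Condition (C3) gives $\hat z\in\mathcal S$.

The vector $(u^k,v^k):=z^k-\hat z$ is nonnegative on $\hat{\mathcal J}$. By (C3) and $x_i^ky_i^k\le n\mu_k$,

$$v^k-Mu^k=O(\mu_k),\qquad v^k_{\hat{\mathcal B}}=y^k_{\hat{\mathcal B}}=O(\mu_k),\qquad u^k_{\hat{\mathcal N}}=x^k_{\hat{\mathcal N}}=O(\mu_k).$$

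By Hoffman's theorem [6], the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. So $(u^k,v^k)$ is within $O(\mu_k)$ of $\mathcal K(\emptyset)=\mathcal K(\mathcal J)$. Lemma 5.1 gives $y^k_{\mathcal B}=O(\mu_k)$ and $x^k_{\mathcal N}=O(\mu_k)$. By centrality, $x^k_{\mathcal B}$ and $y^k_{\mathcal N}$ are bounded away from zero. Thus every accumulation point lies in $\mathrm{ri}\,\mathcal S$.

If no pair $\delta,\mu_0$ guaranteed (C1), there would be such a sequence along which the smallest positive variable tends to zero. This contradicts what we have just shown. With $\delta$ fixed, the same argument shows that $\mathrm{dist}(z|\mathcal S)<\delta$ after $\mu_0$ is reduced. Corollary 2.9 gives the last assertion. $\square$

Nondegeneracy cannot be omitted here. For the CS problem $y_1=y_2=x_2$ we have $\mathcal B=\{1\}$ and $\mathcal J=\{2\}$. Its central path is $x=y=\sqrt\mu\,e$, so (C1) fails for every fixed $\delta$ as $\mu\to0$. Theorem 2.5 of [4] says nothing about the end of this path, whereas Theorem 5.2 applies with $k=1$.

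## 6 Summary and Conclusions

We have given explicit regions on which the zero variables of a solvable column sufficient LCP can be identified by linear algebra alone. Under (C1), they contain every point at distance less than $\delta$ from the solution set. Under (R0), and hence for all nondegenerate problems, they also contain every point whose positive variables have total relative error below $3-2\sqrt2$.

The analysis assumes exact arithmetic, and we have made no numerical tests. An implementation would need tolerances in (S3) and in the feasibility test for (1).

Three questions remain open. The first is whether the radius $1/(m+1)$ in (R2) can be raised to a constant; by Proposition 4.3, reaching radius 1 is as hard as solving the problem from scratch. The second is whether (R0) can be dropped. The third is whether (C1) can be removed in polynomial time for all CS matrices when $|\mathcal J|$ is large, since the bound in Theorem 5.2 is polynomial only for fixed $k$.
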